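# Tight Noise Thresholds for Joint Edge-Model Sparse Learning of Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2023) analyze a max-pooling graph neural network (GNN) trained with edge sampling and magnitude pruning. Their guarantee applies when the node features are $L$ orthogonal patterns perturbed by noise of norm below $1/L$. We determine the tolerable noise up to a constant factor, as a function of the fan-out, the pruning rate, the training length and the dimension.

With polynomially long training, the threshold of the dense network is $\log\log L/\log L$, and i.i.d. symmetric noise of this size already causes failure. Longer training lowers the worst-case threshold, eventually to $1/L$. Keeping only an $L^{-1-a}$ fraction of the neurons, for fixed $a>0$, raises it to a constant. This is more pruning than the earlier analysis permits. The failures persist with arbitrarily large width and sample size, because noise lets many more neurons learn one class than the other.

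## 1 Introduction

Neighbor sampling (Hamilton et al., 2017) and magnitude pruning (Frankle & Carbin, 2019) are often combined to make GNN training cheaper (Chen et al., 2021). Zhang et al. (2023) gave a generalization guarantee for this combination. In their model, each node carries a noisy copy of one of $L$ orthogonal patterns, and two of the patterns determine the labels. About $1/L$ of the neurons are *lucky*, meaning that they respond most strongly to the correct pattern at initialization. These neurons grow quickly and survive pruning.

Noise is one of the main ways in which this model extends that of Brutzkus & Globerson (2021), since it allows non-orthogonal features. However, the guarantee requires noise of norm $\sigma<1/L$. Conditions of the same form recur in later work (Li et al., 2023; 2024). To our knowledge, it was not known whether this restriction is necessary or whether sparsification affects it.

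**Contributions.** We prove matching upper and lower bounds on the tolerable noise. Let $r$ be the number of sampled neighbors, $\beta$ the pruning rate, $d$ the dimension, and $\tau$ the normalized training length defined in Section 2. Put
$$m=\min\{r,L\},\qquad \kappa=(1-\beta)m,\qquad H=\min\{\log\tau,\,d\}.$$
Up to an absolute constant, the threshold is $\sigma^\star=\min\{1,\max\{\sigma_1,\sigma_2\}\}$, where
$$\sigma_1=\frac{\log\big(1+\kappa^{-1}\log m\big)}{\log m},\qquad \sigma_2=\frac{\log H}{\sqrt{H\log m}}. \tag{1}$$
Below the threshold, every node is classified correctly. Above it, there is a graph on which half of the nodes are not. In particular, there are graphs on which the dense network fails and the pruned network succeeds, a conclusion that a comparison of upper bounds cannot give.

## 2 Graph Neural Networks: Model and Algorithm

### 2.1 Problem Formulation

Each node $v$ of a finite graph has a feature $x_v\in\mathbb R^d$, a label $y_v\in\{\pm1\}$ and a closed neighborhood $\mathcal N(v)$. On a set $X$ of features, a ReLU neuron with max-pooling outputs
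$$f(w,X)=\max_{x\in X\cup\{0\}}\langle w,x\rangle .$$
Let $\psi(w,X)$ be the maximizer. The network has $K$ positive neurons $w_i$ and $K$ negative neurons $u_i$. Pruning keeps $k=(1-\beta)K\ge1$ of each sign, and the output is
$$g(v)=\frac1k\sum_{i\text{ kept}}f(w_i,X_{\mathcal N(v)})-\frac1k\sum_{i\text{ kept}}f(u_i,X_{\mathcal N(v)}).$$
Node $v$ is classified correctly if $y_vg(v)>0$. The error $I(g)$ used by Zhang et al. is the average of $\max\{1-y_vg(v),0\}$ over all nodes.

### 2.2 Learning with Edge Sampling and Neuron Pruning

A training example $(X,y)$ is obtained by drawing a uniform node $v$, setting $y=y_v$, and applying a fixed randomized sampler that selects at most $r$ nodes of $\mathcal N(v)$. We use $n=bT$ independent examples, split into $T$ batches of size $b$.

> **Algorithm 1.**
>
> 1. Initialize all neurons independently from $N(0,\delta^2I_d)$.
> 2. For each batch, update every positive neuron by $w\leftarrow w+\frac\eta b\sum_{(X,y)}y\,\psi(w,X)$. Update negative neurons with the opposite sign. The step size satisfies $\eta\le10\delta$.
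> 3. Keep the $k$ neurons of largest norm of each sign.
> 4. Rewind them to their initial values and retrain on the same batches.

The linear-loss update and the balanced pruning are those analyzed in the appendix of Zhang et al., who take $\eta=10\delta$. We differ in drawing examples independently, and in using the same length and the same sampled batches in both phases. Since neurons do not interact, step 4 then reproduces the weights from step 2. The second difference is immaterial when $\beta=0$.

Let $\alpha$ be the probability that an example contains a class-relevant node. The *training length* is $\tau=\alpha\eta T/(2\delta)$.

## 3 Theoretical Analysis

### 3.1 Takeaways

Table 1 evaluates (1) in the main regimes.

*Table 1: Order of the noise threshold.*

| Fraction of neurons kept | $\tau$ polynomial in $m$ | $\tau\ge e^d$ and $d\ge m^2\log m$ |
|---|---|---|
| $1$ | $\log\log m/\log m$ | $1/m$ |
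| $\kappa/m$, with $\kappa\ge\log m$ | $\log\log m/\log m$ | $1/\kappa$ |
| $1/m$ | $\log\log m/\log m$ | $\log\log m/\log m$ |
| $m^{-1-a}$, with $a>0$ fixed | constant | constant |

**(T1) The noise condition improves exponentially, but not to a constant.** For polynomially long training of the dense network with $m=L$, the condition $1/L$ can be replaced by $\log\log L/\log L$ and by nothing of larger order.

**(T2) Long training destroys robustness.** A guarantee covering all large $T$ and $d$, and the noise allowed below, cannot improve the order $1/L$ for the dense network.

**(T3) Constant noise requires pruning past the lucky fraction.** Zhang et al. assume $\beta<1-1/L$. For $m=L$, pruning in that range only protects against long training. The threshold rises above $\log\log L/\log L$ only outside it.

**(T4) Edge sampling helps through the fan-out.** Sampling $r<L$ neighbors replaces $L$ by $r$. The probability $\alpha$ enters the threshold only by rescaling time.

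### 3.2 Formal Results

**Data model.** The patterns $p_+,p_-,p_3,\dots,p_L$ are orthonormal. The first two are *relevant* and the others are *irrelevant*. Each feature is $x_v=p_v+z_v$, where $p_v$ is a pattern and $\|z_v\|\le\sigma$. An example is a *hit* if it contains a relevant node. An *instance* is a graph and a sampler satisfying two assumptions.

**(A1)** $\mathcal N(v)$ contains a node with pattern $p_{y_v}$ and none with pattern $p_{-y_v}$.

**(A2)** The label of an example is uniform. The hit indicator and the set of irrelevant features in the example are jointly independent of the label. The hit probability is $\alpha>0$.

Zhang et al. state their theorem for arbitrary bounded noise, but their proof takes both the noise and the irrelevant patterns to be independent of the label. Assumption (A2) requires this independence only for irrelevant nodes, so noise may be biased, correlated or pattern-dependent. It does require both classes to have the same hit probability.

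For a large absolute constant $C_0$, consider the following conditions.

**(C1)** $m\ge C_0$, $\ r\le L^2$, $\ K\ge C_0m^2$, and $n\ge C_0\alpha^{-2}\tau^2\log m\log K$.

**(C2)** $\tau\ge C_0\,dm^2/(1-\beta)^2$.

We have not optimized these polynomials, and they can exceed those of Zhang et al. Below, $c$, $c_1$ and $C_1$ are positive absolute constants.

**Theorem 1 (success below the threshold).** *Assume (C1), (C2) and $\sigma\le c_1\sigma^\star$. On every instance, with probability at least $0.9$,*
$$y_v\,g(v)\ge c\,\alpha\eta T/m^2\quad\text{for every node }v.$$
*In particular, $I(g)=0$ once $\alpha\eta T\ge m^2/c$.*

**Theorem 2 (failure above the threshold).** *Assume (C1), (C2), $d\ge2L$ and $\sigma\ge C_1\sigma^\star$. There is an instance on which, with probability at least $0.9$, no negative node is classified correctly.*

Neither i.i.d. noise nor early stopping removes the barrier at $\log\log m/\log m$.

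**Theorem 3.** *Assume (C1), and let $\sigma=8\log\log m/\log m$.*

*(a) Suppose (C2) holds and $\kappa\ge\log m$. There is an instance with i.i.d. symmetric noise, independent of patterns and labels, on which at least $49\%$ of the nodes are misclassified with probability at least $0.9$.*

*(b) Suppose $\beta=0$ and $\delta\le1$, and let $T$ be arbitrary. There is an instance on which, with probability at least $0.9$, $I(g)\ge1/4$ at every iteration up to $T$.*

The proofs also yield a repair. Let $S_+$ and $S_-$ be the sums of the norms of the kept positive and negative neurons.

**Corollary 1.** *Assume (C1), (C2) and $\sigma\le10^{-3}$. Divide the two sums in $g$ by $S_+$ and $S_-$, respectively, instead of by $k$. On every instance, this network classifies all nodes correctly with probability at least $0.9$.*

### 3.3 Technical Contributions

Earlier analyses count lucky neurons and bound the remaining neurons uniformly. That approach cannot exclude a factor of $L$ between the total growth of the two classes. To reach (1), we must also follow the neurons that become lucky during training, at any time scale.

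We bound the growth of a typical neuron above and below by one scalar recursion, started at two nearby points (Lemma 3). The recursion has the same law for both classes. Comparing the classes thus reduces to shifting a single Gaussian coordinate, however the irrelevant patterns are distributed.

### 3.4 The Proof Sketch

A neuron that grows becomes a detector of its own class. Its response to other features is at most about $\sigma$ times its norm, and this much leakage can occur. The network therefore succeeds if $S_+$ and $S_-$ are within a factor $c/\sigma$ of each other, and it can fail if their ratio exceeds $C/\sigma$.

A neuron starts to grow when its relevant feature beats about $m$ Gaussian competitors. This requires a score near $\sqrt{2\log m}$, where a shift of $\gamma$ changes the probability by a factor $e^{\Theta(\gamma\sqrt{\log m})}$. Noise can supply such a shift in two ways.

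- Shortening $p_-$ by a factor $1-\sigma$ divides the number of growing negative neurons by $m^{\Theta(\sigma)}$.
- Training for length $\tau$ exposes noise vectors that raise a score by about $\sigma\sqrt H$. This multiplies the number of growing positive neurons by $e^{\Theta(\sigma\sqrt{H\log m})}$. Pruning caps this factor at $\kappa$.

The threshold is thus the solution of
$$\sigma\, m^{\Theta(\sigma)}\min\big\{\kappa,\ e^{\Theta(\sigma\sqrt{H\log m})}\big\}\asymp1,$$
which is (1).

## 4 Hard Instances

Both examples are disjoint unions of equal-sized cliques, half positive and half negative. Each clique has one irrelevant node for each of $p_3,\dots,p_m$. The sampler returns the whole clique with probability $\alpha$, and only its irrelevant nodes otherwise. Put $s=\sigma/2$.

**Example I.** The irrelevant features are $x_j=p_j+sp_+$. Each clique has two relevant nodes.

- In a negative clique, both have feature $(1-s)p_-+sp_+$.
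- In a positive clique, their features are $(1+s)p_+\pm s\zeta$.

There is one positive clique for each $\zeta\in\{\pm1/\sqrt{d'}\}^{d'}$, where $d'=\lfloor H/2\rfloor$. This cube lies in a subspace orthogonal to all patterns, which exists when $d\ge2L$.

**Example II.** Each clique has one relevant node. Every node independently has noise $\xi p_+$, where $\xi=\pm2s$ with probability $1/m$ each and $\xi=\pm s$ with probability $1/2-1/m$ each. To obtain a fixed finite graph, include every noise configuration of a clique in proportion to its probability.

Both examples satisfy (A1) and (A2).

## 5 Conclusions

The noise tolerance of joint edge-model sparse learning is governed by the balance between its two groups of neurons. Long training can upset this balance, while aggressive pruning or normalization restores it.

The results are asymptotic and concern the linear loss with large width and sample size. For i.i.d. noise specifically, we determine the threshold only when $H=O(\log m)$ and $\kappa\ge\log m$. The decay to $1/L$ uses pattern-dependent noise, and we do not know whether i.i.d. noise can cause it.

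# Supplementary Materials

## A Related Works

**Learning with structured patterns.** The lucky-neuron analysis of max-pooling networks is due to Brutzkus & Globerson (2021), who treat exact patterns. The graph model and algorithm studied here are due to Zhang et al. (2023), and our Lemma 2 is a noise-robust version of their count of lucky neurons. For transformers with $M$ patterns, Li et al. (2023) assume token noise $O(1/M)$, and Li et al. (2024) assume an initial embedding error $O(1/M)$. These conditions are sufficient ones, and our theorems do not cover those architectures. Tracking signal and noise coefficients along training is a standard technique; see, for example, Cao et al. (2022).

**Benefits of pruning.** Yang et al. (2023) analyze random pruning at initialization, where excessive pruning leads to memorization of noise. Vural & Erdogdu (2024) show that pruning improves the sample complexity of learning sparse features. The separation proved here has a different source and persists as the sample size grows.

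## B Notations

Rescale so that $\delta=1$. The absolute constants $c,C$ may change between occurrences and do not depend on $c_1,C_1,C_0$. The constant $C_0$ is chosen last, so $m$ may be assumed large. Unless stated otherwise, $\sigma\le10^{-3}$. Put
$$\epsilon=(\log m)^{-1/2},\qquad h=\tau/T\le5,\qquad Z=K\sqrt d,\qquad \chi=\kappa^{-1}\log m.$$
Conditions (C1) and (C2) imply $r\le m^2$, $H\ge\log m$, $\sigma_1\ge1/(2m)$, and
$$Z\le\frac{\tau k}{C_0m^2},\qquad Z\sqrt\tau\le\frac{\tau k}{\sqrt{C_0}\,m}. \tag{2}$$

**One neuron.** We describe a positive neuron with iterates $w_t$. For a negative neuron, exchange the roles of $+$ and $-$. Write $\omega_j=\langle w_0,p_j\rangle$ and $\nu=\|w_0\|+10$. We call $\langle w_t,x\rangle$ the *score* of $x$. Since $w_t-w_0$ takes finitely many values, ties between distinct vectors have probability zero.

By (A2), the examples that are not hits cancel in the mean update. The hits of the two classes can be coupled as $J\cup R^+$ and $J\cup R^-$, with a common irrelevant part $J$. Call this coupled object a *pair*, and let $\mu$ be its law.

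At time $t$, let $x_\pm$ be the highest-scoring element of $R^\pm$, and let $x^*=\psi(w_t,J)$. Let $E_t^\pm$ be the set of pairs on which $x_\pm$ *wins*, meaning that it outscores $x^*$. The mean update is
$$h\,\mathbb E_\mu\big[\mathbf 1_{E_t^+}(x_+-x^*)-\mathbf 1_{E_t^-}(x_--x^*)\big]. \tag{3}$$
Write $w_t=w_0+D_t+M_t$, where $D_t$ is the sum of the mean updates and $M_t$ is a martingale. Define
$$A_t=h\sum_{t'<t}\mu(E_{t'}^+),\qquad B_t=h\sum_{t'<t}\mu(E_{t'}^-).$$
Replacing each feature in $D_t$ by its pattern gives
$$\bar D_t=A_tp_+-B_tp_-+\sum_{j\ge3}(P_{t,j}-N_{t,j})p_j .$$
Here $N_{t,j}$ is $h$ times the sum, over $t'<t$, of the probability that a pair lies in $E_{t'}^+\setminus E_{t'}^-$ and its $x^*$ has pattern $p_j$. The quantity $P_{t,j}$ is defined likewise from $E_{t'}^-\setminus E_{t'}^+$. Thus $\sum_jN_{t,j}\le A_t$ and $\sum_jP_{t,j}\le B_t$.

**Regular neurons.** Let $\lambda\ge10$. A pair is *typical* if each feature $p+z$ in it satisfies $|\langle w_0,p\rangle|\le\lambda$ and $|\langle w_0,z\rangle|\le\sigma\lambda$. The neuron is *$\lambda$-regular* if the atypical pairs have probability at most $\theta=\epsilon/\tau$. Every neuron is $\nu$-regular.

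**The good event.** A Hilbert-space martingale starting at zero, with increments of norm at most $c_i$, satisfies
$$\Pr(\max_t\|M_t\|\ge a)\le2\exp\Big(-\frac{a^2}{2\sum_i c_i^2}\Big)$$
(Pinelis, 1994, Theorem 3.5). Each example contributes an increment of norm at most $3\eta/b$, so $\sum_i c_i^2\le36\tau^2/(\alpha^2n)$. By (C1), a union bound and Markov's inequality, with probability at least $0.99$,
$$\max_{t\le T}\|M_t\|\le\epsilon\ \text{ for all }2K\text{ neurons},\qquad \sum_{\text{neurons}}\nu\le CZ. \tag{4}$$
All statements about trajectories below are made on this event.

**Gaussian tails.** Let $Q$ be the standard Gaussian tail function. Its hazard rate at $a\ge0$ lies in $[a,a+1]$. Hence, for $a,\gamma\ge0$,
$$e^{-\gamma(a+\gamma+1)}Q(a)\le Q(a+\gamma)\le e^{-a\gamma-\gamma^2/2}Q(a). \tag{5}$$
Define $q$ by $Q(q)=1/m$, so that $\sqrt{\log m}\le q\le2\sqrt{\log m}$. Then (5) gives, for all $\gamma\ge0$,
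$$Q\big(\max\{q-\gamma,0\}+4\epsilon\big)\ge c\min\{1,\ e^{\gamma q/2}/m\}. \tag{6}$$

## C Useful Lemmas

The first lemma shows that every neuron that grows becomes a detector of its own class.

**Lemma 1.** *For every feature $x$ with pattern $p$,*
$$\big|\langle w_t,x\rangle-\langle w_0,x\rangle-\langle\bar D_t,p\rangle\big|\le e_t:=5\sigma(A_t+B_t)+2\epsilon. \tag{7}$$
*A $\lambda$-regular neuron satisfies $B_t\le3\lambda+6\sigma A_t$. Every neuron satisfies*
$$A_t/2-3\nu\le\|w_t\|\le3A_t+8\nu.$$
*The score of $x$ is at least $A_t/2-3\nu$ if $p=p_+$, and at most $12\sigma A_t+6\nu$ otherwise.*

The second lemma counts neurons that grow from the start.

**Lemma 2.** *There is an event determined by $w_0$, of probability at least $c\,m^{-1-24\sigma}$, on which $A_T\ge0.9\tau$.*

For the third lemma, define
$$G(a)=\mu\big(a>0\text{ and }a>\omega_j\text{ for every pattern }p_j\text{ in }J\big),$$
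$$\Phi_0(a)=0,\qquad \Phi_{t+1}(a)=\Phi_t(a)+h\,G\big(a+\Phi_t(a)\big).$$
These functions are nondecreasing in $a$, and they depend on $w_0$ only through $\omega_3,\dots,\omega_L$.

**Lemma 3.** *Assume (C2), and put $\Delta=80\sigma\lambda+6\epsilon$. A $\lambda$-regular neuron satisfies*
$$\tfrac12\Phi_T(\omega_+-\Delta)\,\mathbf 1[\omega_-<0]-1\le A_T\le2\Phi_T(\omega_++\Delta)+1.$$
*Moreover, $\Pr(\Phi_T(\omega_+)\ge\tau/2)\ge1/(80m)$.*

The fourth lemma shows that winning on a rare set of pairs is enough for nearly full growth.

**Lemma 4.** *Suppose that at time $0$:*

- *$x_+$ outscores $x_-$ by more than $4\epsilon$ on every pair;*
- *$x_+$ outscores $x^*$ by more than $4\epsilon$ on a set of pairs of probability $\pi>0$.*

*Then $\mu(E_t^+)\ge\pi$ for all $t$, and $A_T\ge\tau-7\nu/\pi$.*

Call a positive neuron *recruited* if these hypotheses hold with $\pi\ge\tau^{-1/2}$. In Examples I and II, call a clique *leaky* if at least $m/5$ of its irrelevant nodes have noise $\xi p_+$ with $\xi\ge s$.

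**Lemma 5.** *Consider either example with $\sigma\ge40/m$. On a leaky clique $X$, every positive neuron satisfies*
$$f(w_t,X)\ge\sigma A_t/8-C\nu. \tag{8}$$
*Assume also (C1) and (C2). Suppose a positive neuron is recruited with probability at least $\rho_+\ge c/m$. Suppose a negative neuron has $A_T=0$ outside an event of probability at most $\rho_-$ determined by its initialization. There is an absolute constant $C_2$ such that, if*
$$\sigma\min\{1-\beta,\rho_+\}\ge C_2\,\rho_-, \tag{9}$$
*then with probability at least $0.9$, $g>0$ on every leaky clique.*

## D Proof of the Main Theorems

For nonnegative values $Y_1,\dots,Y_K$ attached to the neurons of one sign, let $\mathrm{top}(Y)$ be the sum of the $k$ largest. Equivalently,
$$\mathrm{top}(Y)=\int_0^\infty\min\{k,\#\{i:Y_i>a\}\}\,da.$$
By Lemma 1 and (4), for each sign,
$$\tfrac12\mathrm{top}(A_T)-CZ\le S_\pm\le3\,\mathrm{top}(A_T)+CZ. \tag{10}$$

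### D.1 Proof of Theorem 1 and Corollary 1

Initializations are independent and $K\ge C_0m^2$. With probability at least $0.99$, the event of Lemma 2 therefore holds for at least $cKm^{-1-24\sigma}$ neurons of each sign. By (2) and (10),
$$c\tau k/m^2\le c\tau\min\{k,Km^{-1-24\sigma}\}\le S_\pm\le4\tau k. \tag{11}$$
In particular, $Z/S_\pm\le C/C_0$.

Consider a node with label $y$. By (A1) and Lemma 1, the kept neurons of sign $y$ output at least $S_y/6-CZ$ in total. Those of the opposite sign output at most $24\sigma S_{-y}+CZ$. Dividing by $S_y$ and $S_{-y}$ proves Corollary 1, since $24\sigma<1/6$.

For Theorem 1 it suffices to show that
$$\sigma\max\{S_+/S_-,\ S_-/S_+\}\le1/300. \tag{12}$$
Indeed, (12) gives $y\,g\ge S_y/(20k)\ge c\tau/m^2$, which is the claim after undoing the rescaling.

**Case 1: $\sigma_1\ge\sigma_2$.** By (11), the left side of (12) is at most $C\max\{\sigma,\sigma\kappa m^{24\sigma}\}$. We have $\sigma\le c_1$ and $\sigma\log m\le c_1\log(1+\chi)$. For $c_1\le1/48$,
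$$\sigma\kappa m^{24\sigma}\le c_1\frac{\log(1+\chi)\sqrt{1+\chi}}{\chi}\le c_1.$$
So (12) holds when $c_1$ is small.

**Case 2: $\sigma_2>\sigma_1$.** Since $\sigma$ is only an upper bound on the noise, we may take $\sigma=c_1\sigma_2$. Set $\lambda=10\sqrt H$.

A neuron fails to be $\lambda$-regular with probability at most $m^{-3}$. If $H=d$, this follows from the Gaussian tail bound for $\|w_0\|>10\sqrt d$. If $H=\log\tau$, the expected probability of an atypical pair is at most $8r\tau^{-50}$, and Markov's inequality applies.

From $\sigma_2\ge1/(2m)$ we get $H\le m^3$. For small $c_1$, the shift in Lemma 3 thus satisfies
$$\Delta=\frac{800c_1\log H+6}{\sqrt{\log m}}\le\sqrt{\log m}.$$
Consequently,
$$\Gamma:=e^{4\Delta\sqrt{\log m}+2\Delta^2}\le e^{36}H^{4800c_1}\le e^{36}H^{1/4}\le m,\qquad \sigma\Gamma\le Cc_1. \tag{13}$$

For a regular neuron, put $\overline Y=\Phi_T(\omega_++\Delta)$ and $\underline Y=\Phi_T(\omega_+-\Delta)\mathbf 1[\omega_-<0]$. For any other neuron, put $\overline Y=\tau$ and $\underline Y=0$. In both cases,
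$$\underline Y/2-1\le A_T\le2\overline Y+1.$$

Let $F(a)=\Pr(\Phi_T(\omega_++\Delta)>a)$. This function is the same for both signs, because they share the law of $J$. By Lemma 3, $F(a)\ge1/(80m)$ for $0\le a<\tau/2$. Hence
$$\Psi:=\int_0^{\tau/2}\min\{k,KF(a)\}\,da\ge c\tau k/m.$$

*Upper estimate.* For $a<\tau/2$ we have $\Pr(\overline Y>a)\le2F(a)$. Also $\overline Y\le\tau$, and tail probabilities are nonincreasing. Therefore $\mathbb E\,\mathrm{top}(\overline Y)\le4\Psi$, and $\mathrm{top}(\overline Y)\le400\Psi$ with probability at least $0.99$.

*Lower estimate.* For $\omega\le2\sqrt{\log m}$, the Gaussian density at $\omega+2\Delta$ is at least $1/\Gamma$ times the density at $\omega$. Also $Q(2\sqrt{\log m})\le m^{-2}$. Since $\omega_+$, $\omega_-$ and $G$ are independent, for $a<\tau/2$,
$$\Pr(\underline Y>a)\ge\frac{F(a)-m^{-2}}{2\Gamma}-m^{-3}\ge\frac{F(a)}{8\Gamma}.$$
The count $\#\{i:\underline Y_i>a\}$ is thus binomial with mean at least $KF(a)/(8\Gamma)\ge C_0/640$. It falls below $KF(a)/(16\Gamma)$ with probability at most $1/200$. By Fubini's theorem and Markov's inequality, with probability at least $0.99$, the values of $a$ where this happens carry at most half of the integral $\Psi$. In that event, $\mathrm{top}(\underline Y)\ge\Psi/(32\Gamma)$.

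Since $\Psi/\Gamma\ge c\tau k/m^2$, (2) and (10) now give $c\Psi/\Gamma\le S_\pm\le C\Psi$. By (13), inequality (12) holds for small $c_1$. The failure probabilities sum to less than $0.1$. ∎

### D.2 Proof of Theorem 2

First suppose $C_1\sigma^\star\le10^{-3}$, and use Example I with $\sigma=C_1\sigma^\star$. It remains an instance for every larger noise bound. All of its cliques are leaky, and $\sigma\ge40/m$ when $C_1\ge80$. Write $\omega^*=\max_{3\le j\le m}\omega_j$.

**Positive neurons.** Put $\gamma=s\sqrt{d'}/2$, and consider the four independent events
$$\omega_-<0,\qquad \omega^*\le q,\qquad \max_\zeta\langle w_0,\zeta\rangle\ge\tfrac12\sqrt{d'},\qquad \omega_+>\max\{q-\gamma,0\}+4\epsilon.$$
Each of the first three has probability at least $c$. For the third, the maximum has mean $\sqrt{2d'/\pi}$ and variance below $1$.

On their intersection, $x_+$ leads $x_-$ by at least $\omega_+>4\epsilon$ on every pair. On the pair with the maximizing $\zeta$, it leads each $x_j$ by at least $\omega_++\gamma-q>4\epsilon$, and it also leads $0$ by more than $4\epsilon$. That pair has probability at least $2^{-d'}\ge\tau^{-1/2}$. The neuron is therefore recruited, and by (6) we may take
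$$\rho_+=c\min\big\{1,\ e^{c\sigma\sqrt{H\log m}}/m\big\}.$$

**Negative neurons.** Choose $j$ with $\omega_j=\omega^*$. The vector $x_j-x_-=p_j-(1-s)p_-$ is orthogonal to every $x_+$ and has nonnegative inner product with every $x^*$. Until $x_-$ first wins, each mean update is a nonnegative combination of vectors $x^*-x_+$. Up to that time,
$$\langle u_t,x_j-x_-\rangle\ge\omega^*-(1-s)\omega_--2\epsilon.$$
If the right side is positive, then $x_-$ never wins and $A_T=0$.

Except with probability $m^{-2}$, we have $\sqrt{\log m}\le\omega^*\le3\sqrt{\log m}$. In this range, (5) gives
$$Q\Big(\frac{\omega^*-2\epsilon}{1-s}\Big)\le e^{-s(\omega^*-2\epsilon)^2}Q(\omega^*-2\epsilon)\le Cm^{-s/2}Q(\omega^*).$$
By exchangeability, $\mathbb EQ(\omega^*)=1/(m-1)$. We may therefore take
$$\rho_-=Cm^{-1-\sigma/4}. \tag{14}$$

**Conclusion.** For large $C_1$, the inequalities $\sigma\ge C_1\sigma_1$ and $\sigma\ge C_1\sigma_2$ give
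$$\sigma\kappa m^{\sigma/4}\ge C_1\frac{(1+\chi)\log(1+\chi)}{\chi}\ge C_1,\qquad \sigma e^{c\sigma\sqrt{H\log m}}\ge C_1\sigma_2H\ge C_1.$$
Together these imply (9). By Lemma 5, every negative node is misclassified.

If instead $C_1\sigma^\star>10^{-3}$, noise of norm $10^3C_1\sigma^\star>1$ can make every feature zero, so that $g\equiv0$. Replacing $C_1$ by $10^3C_1$ covers both cases. ∎

### D.3 Proof of Theorem 3

**Part (a).** Use Example II. At least $99\%$ of its negative cliques are leaky.

Take a positive neuron with $\omega_-<0$, $\omega^*\le q$ and $\omega_+>(1-s/2)q+4\epsilon$. On every pair, $x_+$ leads $x_-$ by at least $(1-4s)\omega_+>4\epsilon$. With probability at least $1/(3m)\ge\tau^{-1/2}$, the positive relevant node has $\xi=2s$ and all irrelevant nodes have $\xi\le s$. On such pairs, $x_+$ leads $x^*$ by at least $(1+s)\omega_+-q>4\epsilon$. So the neuron is recruited, and (6) allows $\rho_+=cm^{-1+\sigma/8}=c(\log m)/m$.

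Now take a negative neuron, up to the first win of $x_-$. Its mean updates fix the $p_-$ coordinate and do not decrease any irrelevant coordinate. They can only decrease the $p_+$ coordinate, by at most $6$ per step, and only when $\langle u_t,p_+\rangle>0$. Hence $|\langle u_t,p_+\rangle|\le|\omega_+|+7$. It follows that $x_-$ never wins if
$$\omega_-<\omega^*-\gamma',\qquad\text{where }\gamma'=4s(|\omega_+|+7)+2\epsilon.$$
Except with probability $2m^{-2}$, we have $\sqrt{\log m}\le\omega^*\le3\sqrt{\log m}$ and $|\omega_+|\le3\sqrt{\log m}$. In this range, (5) gives $Q(\omega^*-\gamma')\le e^{4\gamma'\sqrt{\log m}}Q(\omega^*)$. The two factors are independent, and the first has bounded expectation because $s\sqrt{\log m}\le1$. So we may take $\rho_-=C/m$.

Since $\kappa\ge\log m$,
$$\sigma\min\{1-\beta,\rho_+\}/\rho_-\ge c\sigma\log m=8c\log\log m.$$
Thus (9) holds for large $m$, and Lemma 5 applies.

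**Part (b).** Use Example I with $\zeta=0$, so that there is a single pair. All features lie in the span of $m$ patterns, so we may take $d=m$.

Call a neuron *idle* if $\max\{\omega_+,(1-s)\omega_-\}+4\epsilon<\omega^*$. By (7) and induction, neither relevant feature ever wins for an idle neuron. It has $A_t=0$, and its output stays within $2\epsilon$ of its initial value.

As in the derivation of (14), a neuron is non-idle with probability at most $C/m$. Together with the Gaussian tail bound for $\|w_0\|$, this gives $\mathbb E[\nu\,\mathbf 1_{\text{non-idle}}]\le C/\sqrt m$. The initial output of the network is centered with variance at most $Cm/K\le C/m$.

Apply (8) to the non-idle positive neurons, and the norm bound of Lemma 1 to the non-idle negative neurons. With probability at least $0.95$, at all times $t\le T$ and all negative nodes,
$$g\ge-4\epsilon-\frac C{\sqrt m}+\frac1K\Big(\frac\sigma8\sum_{\text{positive}}A_t-6\sum_{\text{negative}}A_t\Big).$$
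Two further facts hold together with probability at least $0.98$.

- At least $cK/m$ positive neurons have $\omega_-<0$, $\omega^*\le q$ and $\omega_+>q+4\epsilon$. By Lemma 4 with $\pi=1$, each has $A_t=ht$.
- By (14), at most $CKm^{-1-\sigma/4}$ negative neurons ever have $A_t>0$.

Since $\sigma m^{\sigma/4}\to\infty$, the bracket is nonnegative. In the original scale, $g\ge-\delta/2\ge-1/2$ on half of the nodes, so $I(g)\ge1/4$. ∎

## E Proof of Useful Lemmas

### E.1 Proof of Lemma 1

By (3), $\|\bar D_t\|\le2(A_t+B_t)$ and $\|D_t-\bar D_t\|\le2\sigma(A_t+B_t)$. For $x=p+z$, the quantity to be bounded in (7) is
$$\langle D_t-\bar D_t,x\rangle+\langle\bar D_t,z\rangle+\langle M_t,x\rangle,$$
so (7) follows.

Suppose $E_{t'}^-$ contains a typical pair. Then $x_-$ has positive score, so $0<(1+\sigma)\lambda-B_{t'}+e_{t'}$. This gives $B_{t'}\le2\lambda+6\sigma A_{t'}$. From the last such $t'<t$ onward, $B$ gains at most $h+\tau\theta\le\lambda$. If there is no such $t'$, then $B_t\le\epsilon$. This proves the bound on $B_t$.

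Taking $\lambda=\nu$ gives $e_t\le6\sigma A_t+\nu$. By (7), a feature with pattern $p_+$ scores at least $0.99A_t-3\nu$, which also yields the lower bound on $\|w_t\|$. Any other feature scores at most $2\nu+B_t+e_t\le12\sigma A_t+6\nu$. Finally,
$$\|w_t\|\le\nu+2(1+\sigma)(A_t+B_t)\le3A_t+8\nu.\qquad∎$$

### E.2 Proof of Lemma 2

Define $q'$ by $Q(q')=1/(40m)$, and put $\lambda_0=4\sqrt{\log m}$. Call a pair *good* if

(i) $\omega_j\le q'$ for every pattern $p_j$ in $J$, and

(ii) $|\langle w_0,z\rangle|\le\sigma\lambda_0$ for every noise vector $z$ in the pair.

Let $\mathcal F_1$ and $\mathcal F_2$ be the events that (i) and (ii), respectively, hold with $\mu$-probability at least $0.95$. The set $J$ contains at most $m$ patterns, so Markov's inequality gives $\Pr(\mathcal F_1)\ge1/2$. Likewise, $\Pr(\mathcal F_2^c)\le80rm^{-8}\le80m^{-6}$.

The event $\mathcal F_3=\{\omega_+>q'+2\sigma\lambda_0+4\epsilon\}$ is independent of $\mathcal F_1$. By (5), it has probability at least $cm^{-1-24\sigma}$. Hence $\mathcal F_1\cap\mathcal F_2\cap\mathcal F_3$ has probability at least $cm^{-1-24\sigma}$, and on this event the good pairs have probability at least $0.9$.

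We show by induction that $x_+$ always wins on good pairs. If this holds before time $t$, then $A_t\ge0.9ht$, $P_{t,j}\le0.1ht$ and $e_t\le10\sigma ht+2\epsilon$. On a good pair, (7) gives
$$\langle w_t,x_+\rangle\ge\omega_+-\sigma\lambda_0+0.9ht-e_t>q'+\sigma\lambda_0+0.1ht+e_t\ge f(w_t,J).$$
This completes the induction, and so $A_T\ge0.9\tau$. ∎

### E.3 Proof of Lemma 3

On $\mathcal F_1\cap\{\omega_+>q'\}$ we have $G(\omega_+)\ge0.95$. This event has probability at least $1/(80m)$, which proves the last assertion.

Regularity gives $|\omega_+|\le\lambda$, and $G(a)\ge1/2$ for $a>\lambda$. By Lemma 1, a feature with pattern $p$ in a typical pair has score within
$$\bar e_t:=16\sigma\lambda+6\sigma A_t+2\epsilon$$
of $\langle w_0+\bar D_t,p\rangle$. Let $t_1$ be the first time with $A_t>4\lambda$, or $T$ if there is none. For $t<t_1$, we have $2\bar e_t+2\epsilon\le\Delta$.

**Upper bound.** Training lowers some irrelevant coordinates, which might seem to accelerate the neuron. We show that it essentially lowers only coordinates that the neuron has already overtaken.

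Put $\ell_t=\omega_++A_t+2\bar e_t+\epsilon$, which is nondecreasing in $t$. We claim that if a typical pair lies in $E_t^+$, then $\ell_t>0$ and $\ell_t>\omega_j$ for each of its irrelevant patterns $p_j$.

The first inequality holds because $x_+$ has positive score. For the second, use induction on $t$. If $p_j$ occurred in a typical pair of $E_{t'}^+$ for some $t'<t$, then $\omega_j<\ell_{t'}\le\ell_t$. Otherwise only atypical pairs have contributed to $N_{t,j}$, so $N_{t,j}\le\tau\theta=\epsilon$. Since $x_+$ wins,
$$\omega_j-\epsilon-\bar e_t<\langle w_t,x_+\rangle\le\omega_++A_t+\bar e_t.$$
This proves the claim. It follows that $\mu(E_t^+)\le G(\ell_t)+\theta$.

For $t<t_1$, the sequence $A'_t=A_t-h\theta t$ therefore satisfies
$$A'_{t+1}\le A'_t+hG(\omega_++\Delta+A'_t).$$
As $G$ is nondecreasing, induction gives $A'_{t_1}\le\Phi_{t_1}(\omega_++\Delta)$. If $t_1<T$, then from time $t_1$ onward the argument of $G$ in the recursion for $\Phi$ exceeds $\lambda$. So $\Phi$ gains at least $h/2$ per step, while $A$ gains at most $h$. The upper bound follows.

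**Lower bound.** We may assume $\omega_-<0$ and $\omega_+>\Delta$, since otherwise the bound is trivial. On typical pairs, $x_+$ then leads $x_-$ by more than $\Delta+A_t-2\bar e_t>0$. No typical pair ever lies in $E_t^-\setminus E_t^+$, so $P_{t,j}\le\epsilon$. Therefore
$$\mu(E_t^+)\ge G(\omega_++A_t-2\bar e_t-\epsilon)-\theta. \tag{15}$$

For $t<t_1$, the sequence $A''_t=A_t+h\theta t$ satisfies
$$A''_{t+1}\ge A''_t+hG(\omega_+-\Delta+A''_t),$$
so $A''_{t_1}\ge\Phi_{t_1}(\omega_+-\Delta)$. For $t_1\le t<T$, the argument of $G$ in (15) is at least $3\lambda-80\sigma\lambda-5\epsilon>\lambda$. Thus $A''$ gains at least $h/2$ per step, while $\Phi$ gains at most $h$. The lower bound follows. ∎

### E.4 Proof of Lemma 4

In each pair, follow the element of $R^+$ that scores highest at time $0$. By (7), its lead at time $t$ over every element of $R^-$ exceeds $4\epsilon+A_t+B_t-2e_t\ge0$. Hence $E_t^-\subseteq E_t^+$ at all times. This gives $P_{t,j}=0$ and $B_t\le A_t$.

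By (7) again, its lead over every element of $J\cup\{0\}$ is at least the initial lead plus $A_t/2-4\epsilon$. So $\mu(E_t^+)\ge\pi$ for all $t$.

Every initial lead exceeds $-3\nu+4\epsilon$, so $\mu(E_t^+)=1$ once $A_t\ge6\nu$. This takes at most $\lceil6\nu/(h\pi)\rceil$ steps. Therefore $A_T\ge\tau-6\nu/\pi-h\ge\tau-7\nu/\pi$. ∎

### E.5 Proof of Lemma 5

In both examples, the noise is orthogonal to the irrelevant patterns. Hence $\langle D_t,p_j\rangle\ge-N_{t,j}$ for $j\ge3$. Since $\sum_jN_{t,j}\le A_t$, a leaky clique contains a feature $p_j+\xi p_+$ with $\xi\in[s,2s]$ and $N_{t,j}\le5A_t/m$. Also,
$$\langle D_t,p_+\rangle\ge A_t-2\sigma(A_t+B_t)\ge A_t/2-\nu.$$
This feature therefore scores at least $(s/2-5/m)A_t-C\nu$, which proves (8).

With probability at least $0.98$, at least $K\rho_+/2$ positive neurons are recruited, and at most $100K\rho_-$ negative neurons fall in their exceptional event. Lemma 4, (10) and (2) then give
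$$S_+\ge c\tau\min\{k,K\rho_+\},\qquad S_-\le C\tau K\rho_-+CZ.$$
On every leaky clique, (8) and Lemma 1 yield
$$k\,g\ge\frac{\sigma S_+}{24}-2S_--CZ\ge\tau K\big(c\sigma\min\{1-\beta,\rho_+\}-C\rho_-\big)-CZ.$$
Under (9) with $C_2$ large, the first term is at least $c\sigma\tau k/m\ge c\tau k/m^2$. By (2), it exceeds $CZ$. ∎
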